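# Targeted Intervention in Arbitrary Unknown Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner spends a budget on individual incentives to raise equilibrium welfare in a linear-quadratic network game, and can learn about the network only by asking agents to name a random neighbor. The query bounds of Brown and Patange for this task assume a random graph model, a spectral gap and a large budget. We remove all three assumptions and determine the worst-case number of queries up to logarithmic factors. Consider any undirected, unweighted graph with $n$ agents and spectral radius $\lambda$, an interaction strength $\beta$ with $|\beta|\lambda<1$, and put $\mu=1/(1-|\beta|\lambda)$. For every budget, $\tilde O(n\mu/\epsilon)$ queries give a $1-\epsilon$ fraction of the optimal welfare under strategic complements, and $\tilde O(n\mu/\epsilon+n/\epsilon^2)$ queries do so under strategic substitutes. For small $\epsilon$ and $\mu\ge2$, both bounds (capped at $n^2$) are necessary in the worst case, even for a planner who may also query degrees and edges. The same method finds a unit vector with Rayleigh quotient at least $(1-\epsilon)\lambda$ from a nearly optimal $\tilde O(n/\epsilon)$ queries. Adaptivity is essential: a planner who fixes its random neighbor queries in advance needs $\Omega(n^{3/2})$ of them.

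## 1 Introduction

A subsidy given to one member of a community changes the behavior of her neighbors, then of their neighbors, and so on. Its value depends on where she sits in the network. Galeotti, Golub and Goyal [12] showed how a planner who knows the network should divide a budget, and their answer is written in terms of the eigenvectors of the adjacency matrix. That matrix may have on the order of $n^2$ links, and collecting them is often the main obstacle to using the answer.

Brown and Patange [8] asked how much of this information is needed. For random graphs with given expected degrees, under spectral conditions and for large budgets, they showed that $\tilde O(n/\epsilon^2)$ random neighbor queries give a $1-\epsilon$ fraction of the optimal welfare. The generative model does much of the work. It makes eigenvector centrality nearly proportional to degree, and it makes random walks mix quickly.

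A general network has neither property. It may contain many communities of almost equal influence, or a few hubs whose degrees dwarf the rest. A random neighbor query also does not reveal how many neighbors the respondent has, and waiting for her to repeat a name takes about $\sqrt d$ queries at degree $d$. Can a few questions per agent still replace a map of the network? If so, how many, and how does the number grow as network effects become stronger?

### 1.1 Contributions

Our main result answers these questions for all simple undirected graphs, all standalone values and all budgets. Let $\mu=1/(1-|\beta|\lambda)$, which we call the *multiplier*. For small $\epsilon$ and $\mu\ge2$, the worst-case number of random neighbor queries needed for a $1-\epsilon$ fraction of the optimal welfare is

$$
\tilde\Theta\Big(\min\Big\{n^2,\ \frac{n\mu}{\epsilon}\Big\}\Big)\ \text{ if }\beta>0,
\qquad
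\tilde\Theta\Big(\min\Big\{n^2,\ \frac{n\mu}{\epsilon}+\frac{n}{\epsilon^2}\Big\}\Big)\ \text{ if }\beta<0 .
$$

The algorithm (Theorem 1) is given neither the degrees nor $\mu$. The lower bounds (Theorem 3) hold even with free access to degrees, and with edge and adjacency list queries. Thus the weakest of these query types that names a neighbor is, in the worst case, almost as useful as all of them together.

Two ideas give the upper bound. First, an estimate of the adjacency matrix with relative spectral error $\sqrt\eta$ can be accurate to order $\eta$ on all the vectors that an optimal intervention uses. Under complements, this reduces the $\mu^2/\epsilon^2$ queries per agent suggested by a norm bound to $\mu/\epsilon$. Second, the planner can reach this accuracy without knowing degrees. Links are symmetric, so an agent's degree can be estimated from how often others name her. We combine two such estimates so that the part of the error that is correlated across agents is of second order.

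As a consequence, the first eigenvector of any graph can be approximated to relative error $\epsilon$ in Rayleigh quotient with $\tilde O(n/\epsilon)$ queries and no spectral gap (Corollary 1). We also give an algorithm that uses only edge queries, and we show that non-adaptive random neighbor surveys need $\Omega(\sqrt n)$ questions per agent (Theorem 4).

### 1.2 Related Work

The closest work is [8], whose game, objective and query models we adopt. It also treats stochastic block models with visible group labels, where that side information permits fewer than $n$ queries. Parise and Ozdaglar [18] and Klopp and Noskov [14] design interventions for networks sampled from a graphon. The value of network data for seeding a diffusion is studied in [2, 10]. Zhang, Parasnis and Amin [24] poll agents to set prices that are common to everyone, whereas we choose a separate incentive for each agent.

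For matrices with bounded entries, Swartworth and Woodruff [21] approximate the top eigenvector of a positive semidefinite matrix to additive error $\epsilon n$ from $O(n/\epsilon)$ entries. Menand and Waingarten [16] and Bhattacharjee, Musco and Rutkowski [4] show that $\tilde\Theta(n/\epsilon^2)$ entries is the right answer for the dominant eigenvector of a general symmetric matrix. Additive error $\epsilon n$ is uninformative when $\lambda\le\epsilon n$, while our error is $\epsilon\lambda$. The lower bound of [4] covers binary matrices, but it concerns the residual rather than the Rayleigh quotient. Like these papers, we use the fact that eigenvectors with large eigenvalues are spread out.

When degrees are known, spectral norm approximation by entrywise sampling is well studied [1, 7], and our rates for high-degree agents follow the row-norm sampling of that literature. Jin et al. [13] sparsify the normalized adjacency matrix using $\tilde O(n/\epsilon^2)$ random neighbor queries that also return degrees. Steier [20] obtains second-order bounds on the spectral radius of a sparsified graph under gap and delocalization hypotheses. A saving from $\epsilon^{-2}$ to $\epsilon^{-1}$ also occurs for cut sketches [3], which read the whole graph. Eden et al. [11] simulate hidden degrees by collisions. Our degree correction is an instance of the difference estimator of survey sampling [19].

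The lower bounds use the biased-coin argument from best-arm identification [15], Assouad's method [9] and 2-lifts [5]. For substitutes, we embed in a regular graph essentially the planted-sign distribution of [16].

## 2 Model and Preliminary Results

### 2.1 Setting

Let $A$ be the adjacency matrix of a simple undirected graph on $[n]$ with at least one edge. We write $i\sim j$ for adjacency, $d_i$ for degrees, and $\lambda=\lambda_1(A)=\|A\|\ge1$. Norms are Euclidean or spectral. We will often use

$$
\sum_i d_i\le\lambda n,\qquad \sum_i d_i^2=\|A\mathbf 1\|^2\le\lambda^2n. \tag{1}
$$

In the linear-quadratic game [6, 12], agent $i$ chooses $a_i\in\mathbb R$ and receives
$$b_ia_i-\tfrac12a_i^2+\beta\sum_jA_{ij}a_ia_j .$$
Actions are *complements* if $\beta>0$ and *substitutes* if $\beta<0$. As in [12], we assume $|\beta|\lambda<1$. The equilibrium is then $(I-\beta A)^{-1}b$, and the multiplier $\mu=1/(1-|\beta|\lambda)$ bounds the norm of $(I-\beta A)^{-1}$.

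### 2.2 Targeted Intervention

An intervention with budget $C>0$ replaces $b$ by $b+y$, where $\|y\|^2\le C$. The sum of equilibrium utilities becomes
$$W(y)=\tfrac12\|(I-\beta A)^{-1}(b+y)\|^2 .$$
Let $y^*$ be a maximizer. Following [8], the *competitive ratio* of $y$ is $W(y)/W(y^*)$.

### 2.3 Query Models

The planner knows the set of agents and the parameters $b,\beta,C$. A *random neighbor query* at $i$ returns an independent uniform neighbor of $i$, or reports that there is none. An *edge query* returns a chosen entry $A_{ij}$. Our algorithms use one type or the other. In the *strong model* the planner may use both, and may also ask for $d_i$ or for the $k$th entry of the adjacency list of $i$.

Throughout, $\epsilon,\delta\in(0,1/2)$ and $\ell=\log(n/\delta)$. Constants in $O(\cdot)$ are absolute, and $\tilde O(\cdot)$ hides powers of $\ell$. "With high probability" means with failure probability at most $(\delta/n)^{10}$. Any fixed exponent can be had by adjusting constants, so we take union bounds over polynomially many such events without comment.

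## 3 Approximately Optimal Interventions

**Theorem 1.** *There is an algorithm which, for every graph and every $b,C,\beta$ with $0<|\beta|\lambda<1$, has the following properties with probability at least $1-\delta$. It returns a feasible $\hat y$ with*
$$W(y^*)-W(\hat y)\le\epsilon\cdot\min\big\{W(y^*),\ \mu\,(W(y^*)-W(0))\big\},$$
*and it makes $O(n\ell^2(k+\log n))$ random neighbor queries, where*
$$k=\mu/\epsilon\ \text{ if }\beta>0,\qquad k=\mu/\epsilon+1/\epsilon^2\ \text{ if }\beta<0.$$
*A variant makes $O(n^2\ell k/\lambda)$ edge queries instead. Neither algorithm is given $\lambda$ or $\mu$, and their queries do not depend on $b$ or $C$.*

The first term of the minimum gives competitive ratio $1-\epsilon$. The second matters for small budgets: running the algorithm with accuracy $\epsilon/\mu$ secures a $1-\epsilon$ fraction of the optimal *increase* in welfare.

The algorithm builds a weighted graph $\hat A$ and returns the intervention that would be optimal if $\hat A$ were the true network. We require two levels of accuracy from $\hat A$.

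**Definition 1 ($\eta$-Sketch).** Let $u$ be a unit vector, let $\Lambda\ge\lambda$, and let $T=[\,A/\Lambda\mid u\,]\in\mathbb R^{n\times(n+1)}$. A symmetric matrix $\hat A$ is an *$\eta$-sketch for $u$ at scale $\Lambda$* if

1. $\|\hat A-A\|\le\sqrt\eta\,\Lambda$, and
2. $\|T^\top(\hat A-A)T\|\le\eta\,\Lambda$.

When no scale is mentioned, it is $\Lambda=\lambda$.

Note that $\|T\|\le\sqrt2$. If $\lambda\le\Lambda\le4\lambda$, then an $\eta$-sketch at scale $\Lambda$ is a $64\eta$-sketch.

The second condition says that the error is much smaller on $u$ and on vectors that have passed once through the network. An eigenvector with a large eigenvalue is such a vector.

**Lemma 1.** *Let $\hat A$ be an $\eta$-sketch with $\eta\le1/16$. Fix a sign, and let $\nu$ and $\hat\nu$ be the largest eigenvalues of $B=\pm A/\lambda$ and $\hat B=\pm\hat A/\lambda$. If $\nu\ge1/2$, then $|\hat\nu-\nu|=O(\eta)$, and every unit top eigenvector $x$ of $\hat B$ has $x^\top Bx\ge\nu-O(\eta)$.*

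The planner's first-order condition shows that optimal interventions are of the same kind, whatever the budget.

**Lemma 2.** *There is a constant $c>0$ such that the following holds. Let $\eta\le c/\mu$, and let $\hat A$ be an $\eta$-sketch for a unit vector $u$ of which $b$ is a multiple. Then $I-\beta\hat A$ is positive definite, and every intervention $\hat y$ that is optimal for $\hat A$ satisfies*
$$W(y^*)-W(\hat y)\le O(\omega)\cdot\min\big\{W(y^*),\ \mu\,(W(y^*)-W(0))\big\},$$
*where $\omega=\eta\mu$ if $\beta>0$ and $\omega=\eta\mu+\sqrt\eta$ if $\beta<0$.*

The extra term appears because, under substitutes, the relevant eigenvalue is the most negative one. It can be much smaller than $\lambda$ in magnitude. Proofs of all numbered results are in Appendix A.

The first condition of Definition 1 is useful on its own in nonlinear games. Suppose that best responses are $a_i=f_i(\beta(Aa)_i)$ with each $f_i$ being 1-Lipschitz, and that $\sqrt\eta\le1/(2\mu)$. Then $|\beta|\|\hat A\|\le1-1/(2\mu)$, so the games on $A$ and $\hat A$ have unique equilibria $a$ and $\hat a$, and
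$$\|a-\hat a\|\le\sqrt\eta\,\|a\|+\big(1-\tfrac1{2\mu}\big)\|a-\hat a\|.$$
Hence $\|a-\hat a\|\le2\mu\sqrt\eta\,\|a\|$, simultaneously for all such games.

## 4 Centrality Estimation

**Theorem 2.** *There is an algorithm which, given $\eta\in(0,1)$, has the following property for every graph and every fixed unit vector $u$, which it is not told. With probability at least $1-\delta$, it returns an $\eta$-sketch for $u$ after $O(n\ell^2(1/\eta+\log n))$ random neighbor queries. A variant makes $O(n^2\ell/(\eta\lambda))$ edge queries instead.*

Together with Lemma 1, this gives the following.

**Corollary 1.** *In every graph, with probability at least $1-\delta$, one can find a unit vector $x$ with $x^\top Ax\ge(1-\epsilon)\lambda$, and estimate $\lambda$ within a factor $1\pm\epsilon$, using $O(n\ell^2(1/\epsilon+\log n))$ random neighbor queries or $O(n^2\ell/(\epsilon\lambda))$ edge queries.*

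This also improves the dependence on $\epsilon$ in the regime of [8]. Suppose that $\beta>0$, that $\lambda_2(A)\le\kappa\lambda$ for a constant $\kappa<1$, and that $C\ge\|b\|^2/\epsilon^2$. The first eigenvector $v$ satisfies $\langle x,v\rangle^2\ge1-\epsilon/(1-\kappa)$. For small $\epsilon$,
$$W(\sqrt C x)\ge\tfrac12\mu^2C\,(|\langle x,v\rangle|-\epsilon)^2,\qquad W(y^*)\le\tfrac12\mu^2C\,(1+\epsilon)^2 .$$
So $\tilde O(n/\epsilon)$ queries give ratio $1-O(\epsilon)$ there, whatever the value of $\mu$.

We describe the construction for a given scale $\Lambda\in[\lambda,n]$. A scale close to $\lambda$ is found later by halving. For a large constant $c_0$, put
$$L=\lceil c_0\ell\rceil,\qquad K=L/\eta,\qquad\tau=\eta\Lambda .$$

### 4.1 Degree Estimation

To take a *census* of agent $i$, query her until the number of queries reaches $L(t+1)$, where $t$ is the number of distinct names she has given so far.

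**Lemma 3.** *A census of $i$ makes at most $L(d_i+1)$ queries, and with high probability it finds all neighbors of $i$.*

We treat censuses as exact from now on. If $\Lambda\le K$, we take a census of everyone and return $A$, at cost $O(LKn)$ by (1). Assume therefore that $\Lambda>K$.

**Step 1 (pilot).** Take a census of each agent independently with probability $K/\Lambda$. Let $X_j$ be $\Lambda/K$ times the number of these agents who are adjacent to $j$. Call $j$ *active* if $X_j\ge2\tau$. Define
$$
g_j=\begin{cases}X_j&j\text{ active},\\0&\text{otherwise},\end{cases}\qquad
D_j=\max\{X_j,\tau\},\qquad
p_j=\min\Big\{1,\ \frac K{D_j}+\frac{KD_j}{\Lambda^2}\Big\}.
$$
Call $j$ *saturated* if $p_j=1$.

The guesses $g_j$ are not good enough. At degree $\Lambda$ their relative errors are about $\sqrt\eta$, and these errors are correlated because all guesses come from one pilot sample. A whole community can therefore look more connected than it is. The next step corrects this.

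**Step 2 (correction).** Take a census of each $i$ independently with probability $p_i$, and let $\xi_i$ indicate this event. Separately, query each $i$ a Poisson number of times with mean $p_ig_i$, and let $Y_{ij}$ count how often she names $j$. Put
$$
\tilde d_j=\sum_i\frac{Y_{ij}}{p_i}+\sum_{i\sim j}\frac{\xi_i}{p_i}\Big(1-\frac{g_i}{d_i}\Big). \tag{2}
$$
The planner can compute the second sum, since a census of $i$ reveals both $d_i$ and her neighbors.

Given the pilot, the $Y_{ij}$ with $i\sim j$ are independent Poisson variables with means $p_ig_i/d_i$. Each neighbor of $j$ thus contributes exactly 1 to the expectation of (2), and
$$
\tilde d_j=d_j+\zeta_j+r_j,\qquad
\zeta_j=\sum_{i\sim j}\frac{Y_{ij}-\mathbb EY_{ij}}{p_i},\qquad
r_j=\sum_{i\sim j}\frac{\xi_i-p_i}{p_i}\Big(1-\frac{g_i}{d_i}\Big).
$$

**Lemma 4.** *With high probability, every active $j$ satisfies*
$$|\zeta_j|=O\big(\sqrt\eta\,\sqrt{\Lambda d_j}\big),\qquad|r_j|=O\big(\eta\sqrt{\Lambda d_j}\big),\qquad|\tilde d_j|=O(d_j).$$

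The larger errors $\zeta_j$ are centered and independent across agents. The correlated errors $r_j$ are of order $\eta$.

### 4.2 Matrix Reconstruction

**Random Neighbor Queries.** Order the agents by $X_i$, breaking ties by label. Call $(i,j)$ *eligible* if $i$ is active, $i$ is above $j$ in this order, and neither is saturated.

**Step 3 (links).** Query each $i$ a fresh Poisson number of times with mean $p_ig_i$, and let $Y'_{ij}$ count how often she names $j$. For eligible $(i,j)$, put
$$\hat A_{ij}=\hat A_{ji}=\frac{\tilde d_i}{p_ig_i}\,Y'_{ij}.$$
If $i$ or $j$ is saturated, put $\hat A_{ij}=A_{ij}$, which is known from Step 2. All other entries are zero.

**Lemma 5.** *For each fixed $u$, with high probability, Steps 1–3 make $O(LKn)$ queries and produce an $O(\eta)$-sketch for $u$ at scale $\Lambda$.*

An agent of high degree $d$ is asked roughly $Kd^2/\Lambda^2$ questions, or gives a full census if that is cheaper. By (1), the planner can afford this quadratic emphasis on hubs.

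**Edge Queries.** A census now takes $n$ queries. If $\Lambda\le K$, query every pair. Otherwise perform Step 1, and then query each pair $\{i,j\}$ independently with probability
$$p_{ij}=\min\{1,\ K(\Lambda+D_i+D_j)/\Lambda^2\}.$$
Put $\hat A_{ij}=A_{ij}/p_{ij}$ on queried pairs and zero elsewhere.

**Lemma 6.** *For each fixed $u$, with high probability, this procedure makes $O(Kn^2/\Lambda)$ edge queries and produces an $O(\eta)$-sketch for $u$ at scale $\Lambda$.*

## 5 Suboptimality of Smaller Surveys

In this section an algorithm must succeed with probability at least $2/3$ on every instance of the stated kind, and its cost is its maximum number of queries.

**Theorem 3.** *There are constants $\epsilon_0>0$ and $n_0$ such that the following hold in the strong model for all $\epsilon\le\epsilon_0$, $n\ge n_0$ and $\mu\ge2$.*

*(a) For either sign of $\beta$, achieving ratio $1-\epsilon$ on instances with multiplier at most $\mu$ takes $\Omega(\min\{n^2,n\mu/\epsilon\})$ queries.*

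*(b) For $\beta<0$, achieving ratio $1-\epsilon$ on instances with multiplier at most 2 takes $\Omega(\min\{n^2,n/\epsilon^2\})$ queries.*

*(c) Finding a unit vector $x$ with $x^\top Ax\ge(1-\epsilon)\lambda$ takes $\Omega(\min\{n^2,n/\epsilon\})$ queries.*

Part (a) uses communities of size about $\mu/\epsilon$ with identical degree sequences. In one of them, well-connected agents link to each other slightly more often, which raises its first eigenvalue by an additive constant. The planner has to find this community.

A census of everyone costs $O(n^2\ell)$ queries. Theorems 1 and 3 therefore give the two $\tilde\Theta$ bounds of Section 1.1, and Corollary 1 is optimal up to logarithmic factors for random neighbor queries.

Our survey uses early answers to decide whom to question further. This cannot be avoided.

**Theorem 4.** *There is a constant $\epsilon_1>0$ such that any algorithm which uses only random neighbor queries, chooses them all before seeing an answer, and achieves ratio $1-\epsilon_1$ on instances with $\beta>0$ and multiplier at most 2, makes $\Omega(n^{3/2})$ queries.*

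The matching bounds concern the competitive ratio, in the worst case over graphs and over $\beta$. We do not determine the logarithmic factors, the best edge query bound for each $\lambda$, or whether approximating the increase in welfare requires the additional dependence on $\mu$ in Theorem 1.

## Appendix A. Omitted Proofs

The three imported results used below are stated in Appendix B.

### A.1 From Sketches to Interventions

Let $B=\pm A/\lambda$, $\hat B=\pm\hat A/\lambda$, $E=\hat B-B$ and $T=[\,B\mid u\,]$. The sign does not affect Definition 1, so $\|E\|\le\sqrt\eta\le1/4$ and $\|T^\top ET\|\le\eta$. Define the norm
$$\|x\|_T=\inf\big\{\|z\|+\|w\|/\sqrt\eta\ :\ x=Tz+w\big\}.$$
Then $\|u\|_T\le1$ and $\|Bx\|_T\le\|x\|$. Writing $\hat Bx=Bx+Ex$ gives $\|\hat Bx\|_T\le2\|x\|$.

If $x=Tz+w$ and $x'=Tz'+w'$, then
$$|x^\top Ex'|\le\eta\|z\|\|z'\|+\sqrt{2\eta}\,\big(\|z\|\|w'\|+\|w\|\|z'\|\big)+\sqrt\eta\,\|w\|\|w'\| .$$
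It follows that
$$|x^\top Ex'|\le2\eta\,\|x\|_T\|x'\|_T. \tag{3}$$
Call $x$ *smooth* if $\|x\|_T=O(\|x\|)$. We use this notion for a fixed number of vectors, each with an absolute constant.

**Proof of Lemma 1.** We have $\hat\nu\ge\nu-\|E\|\ge1/4$. Let $v$ be a unit top eigenvector of $B$. Since $v=Bv/\nu$ and $x=\hat Bx/\hat\nu$, we get $\|v\|_T\le2$ and $\|x\|_T\le8$. By (3),
$$\nu\ \ge\ x^\top Bx\ \ge\ \hat\nu-O(\eta)\ \ge\ v^\top\hat Bv-O(\eta)\ \ge\ \nu-O(\eta).$$
Both claims follow. ∎

**Proof of Lemma 2.** Give $B$ the sign of $\beta$, and put
$$\rho=|\beta|\lambda,\qquad R=(I-\rho B)^{-1},\qquad\hat R=(I-\rho\hat B)^{-1}.$$
The main step is to show that
$$
|x^\top(\hat R^2-R^2)x'|=O(\omega)\,\|Rx\|\,\|Rx'\|\qquad\text{for }x,x'\in\{b,y^*,\hat y\}. \tag{4}
$$
We check below that $I-\rho\hat B$ is positive definite. Both $I-\rho B$ and $I-\rho\hat B$ have norm at most 3, so $\|x\|\le3\|Rx\|$ and $\|x\|\le3\|\hat Rx\|$ for all $x$. The identity $\hat R-R=\rho RE\hat R$ gives
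$$\hat R^2-R^2=\rho RE\hat R^2+\rho R^2E\hat R. \tag{5}$$

*Case $\nu<1/2$.* This requires $\beta<0$. Here $\hat\nu\le3/4$, so $I-\rho\hat B$ is positive definite, $\|R\|\le2$ and $\|\hat R\|\le4$. By (5), $\|\hat R^2-R^2\|=O(\sqrt\eta)$, which proves (4).

*Case $\nu\ge1/2$.* By Lemma 1 and $\eta\le c/\mu$,
$$1-\rho\hat\nu\ge1-\rho-O(\eta)\ge1/(2\mu).$$
So $I-\rho\hat B$ is positive definite, $\|\hat R\|\le2\mu$ and $\|R\|\le\mu$.

Since $\hat Rx=x+\rho\hat B\hat Rx$, we have $\|\hat Rx\|_T\le\|x\|_T+2\|\hat Rx\|$. Thus $\hat R$ maps smooth vectors to smooth vectors, and so does $R$. The vector $b$ is smooth because it is a multiple of $u$.

Next we show that $\hat y$ is smooth. Let $\alpha=\|\hat R\|=1/(1-\rho\hat\nu)$. By Proposition 2, $\hat R^2(b+\hat y)=\theta\hat y$ for some $\theta\ge\alpha^2$. In particular,
$$\theta-1\ge\alpha^2-1=\rho\hat\nu(\alpha+\alpha^2)>0.$$
Using $\hat R^2-I=\rho\hat B(\hat R+\hat R^2)$, we can write
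$$
\hat y=\frac{\hat R^2b}{\theta-1}+\hat Bz,\qquad z=\frac{\rho(\hat R+\hat R^2)\hat y}{\theta-1},\qquad\|z\|\le\frac{\|\hat y\|}{\hat\nu}\le4\|\hat y\|.
$$
The first summand is smooth, and its norm is at most $\|\hat y\|+\|\hat Bz\|\le6\|\hat y\|$. The second has $\|\hat Bz\|_T\le8\|\hat y\|$. So $\hat y$ is smooth. The same argument with $B$ and $R$ shows that $y^*$ is smooth.

For $x,x'\in\{b,y^*,\hat y\}$, equations (3) and (5) now give
$$
|x^\top(\hat R^2-R^2)x'|=O(\eta)\big(\|Rx\|\|\hat R^2x'\|+\|R^2x\|\|\hat Rx'\|\big)=O(\eta\mu)\,\|Rx\|\,\|\hat Rx'\|.
$$
Taking $x=x'$ and $c$ small shows that $\|\hat Rx'\|\le2\|Rx'\|$. This proves (4).

*Conclusion.* Let $\Delta(y)=W(y)-W(0)=\frac12y^\top R^2y+y^\top R^2b$, and define $\hat\Delta$ in the same way from $\hat R$. By (4), for $y\in\{y^*,\hat y\}$,
$$|\hat\Delta(y)-\Delta(y)|=O(\omega)\big(\|Ry\|^2+\|Ry\|\|Rb\|\big). \tag{6}$$
Both $y$ and $-y$ are feasible, so averaging gives
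$$W(y^*)\ge\tfrac12\big(\|Ry\|^2+\|Rb\|^2\big),\qquad\Delta(y^*)\ge\tfrac12\|Ry\|^2 .$$
Spending the budget along $R^2b$ gives $\Delta(y^*)\ge\sqrt C\,\|R^2b\|\ge\sqrt C\,\|Rb\|/3$. Also $\|Ry\|\le\mu\sqrt C$. The bracket in (6) is therefore both $O(W(y^*))$ and $O(\mu\Delta(y^*))$. Since $\hat\Delta(\hat y)\ge\hat\Delta(y^*)$, the loss $\Delta(y^*)-\Delta(\hat y)$ is at most the sum of the two errors in (6). ∎

### A.2 Constructing Sketches

In this subsection $T=[\,A/\Lambda\mid u\,]$, and $t_i$ is its $i$th row written as a column. Then
$$\|t_i\|^2=\frac{d_i}{\Lambda^2}+u_i^2\le2,\qquad\Big\|\sum_it_it_i^\top\Big\|\le2 .$$
We use repeatedly that $\ell/K\le\eta/c_0$ and that $\Lambda\le\Lambda^2/K$.

**Proof of Lemma 3.** The cost bound holds because $t\le d_i$. For each $t<d_i$, split the neighbors of $i$ into $t+1$ fixed groups, each of size at least $d_i/(2(t+1))$. If the census stops with $t$ names, then its first $L(t+1)$ answers miss one of these groups. This has probability at most $(t+1)e^{-L/2}$. Summing over $t$ gives failure probability at most $n^2e^{-L/2}$. ∎

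**Proof of Lemma 4.** The sum $X_j$ has mean $d_j$, variance at most $d_j\Lambda/K$, and coefficients $\Lambda/K$. Let $s_j=\max\{d_j,\tau\}$. By Proposition 1, if $c_0$ is large enough then with high probability
$$|X_j-d_j|\le\tfrac14\sqrt{\tau s_j}\qquad\text{for all }j.$$
We condition on such a pilot here and in the next proofs. Since $|D_j-s_j|\le|X_j-d_j|$,
$$\tfrac34s_j\le D_j\le\tfrac54s_j. \tag{7}$$
If $d_j<\tau$ then $X_j\le\frac54\tau$. So an active $j$ has $d_j\ge\tau$ and $g_j=D_j\in[\frac34d_j,\frac54d_j]$. An inactive $j$ has $D_j<2\tau$, and hence $d_j<3\tau$. In both cases, if $d_j>0$,
$$(1-g_j/d_j)^2\le2\tau/D_j. \tag{8}$$
By the inequality of arithmetic and geometric means, $1/p_i\le\Lambda/K$ for every $i$. If $i$ is not saturated, then
$$
\frac1{p_i}\le\min\Big\{\frac{D_i}K,\ \frac\Lambda K,\ \frac{\Lambda^2}{KD_i}\Big\},\qquad D_i<\frac{\Lambda^2}K. \tag{9}
$$

Let $j$ be active. Each term of $\zeta_j$ has variance $g_i/(d_ip_i)=O(\Lambda/K)$ and coefficient at most $\Lambda/K$. Proposition 1 gives
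$$|\zeta_j|=O\big(\sqrt{\tau d_j}+\tau\big)=O\big(\sqrt{\tau d_j}\big)=O\big(\sqrt\eta\sqrt{\Lambda d_j}\big).$$

Saturated agents contribute nothing to $r_j$. By (8) and (9), each other term has variance at most $(1-g_i/d_i)^2/p_i\le2\tau/K$, and squared coefficient at most $2\tau\Lambda/K^2$. Hence
$$|r_j|=O\big(\sqrt{\eta\tau d_j}+\eta\sqrt{\tau\Lambda}\big)=O\big(\eta\sqrt{\Lambda d_j}\big).$$
Both errors are $O(d_j)$, because $\eta\Lambda=\tau\le d_j$. ∎

The next lemma controls independent sampling noise in both query models.

**Lemma 7.** *Let $Z$ have entries $Z_{ij}=a_{ij}(N_{ij}-\mathbb EN_{ij})$, where the $N_{ij}$ are independent Bernoulli or Poisson variables and the $a_{ij}$ are fixed. Suppose that whenever $Z_{ij}$ is not identically zero, $i\sim j$ and*
$$
d_i,d_j=O\Big(\frac{\Lambda^2}K\Big),\qquad|a_{ij}|=O\Big(\frac\Lambda K\Big),\qquad\operatorname{Var}Z_{ij}=O\Big(\frac{\Lambda^2}{K(\Lambda+d_i+d_j)}\Big).
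$$
*Then with high probability $\|Z\|=O(\sqrt\eta\,\Lambda)$ and $\|T^\top ZT\|=O(\eta\Lambda)$.*

*Proof.* The variances sum to $O(\Lambda^2/K)$ in each row and each column. So Proposition 1 gives
$$\|Z\|=O\big(\Lambda\sqrt{\ell/K}+\Lambda\ell/K\big)=O(\sqrt\eta\,\Lambda).$$
Next, $T^\top ZT=\sum_{i,j}Z_{ij}t_it_j^\top$. For each row $i$ that is not identically zero,
$$
\sum_j\operatorname{Var}(Z_{ij})\|t_j\|^2=O\bigg(\sum_{j\sim i}\Big(\frac{\Lambda^2}{Kd_j}\cdot\frac{d_j}{\Lambda^2}+\frac\Lambda Ku_j^2\Big)\bigg)=O\Big(\frac{d_i+\Lambda}K\Big)=O\Big(\frac{\Lambda^2}{K^2}\Big).
$$
The same holds for columns. Since $\|\sum_it_it_i^\top\|\le2$, Proposition 1 applies with $\sigma,J=O(\Lambda/K)$. It gives the bound $O(\Lambda\ell/K)=O(\eta\Lambda)$. ∎

**Proof of Lemma 5.** *Cost.* By (1), (7) and $\tau\le\Lambda$,
$$\sum_ip_iD_i\le K\sum_i\Big(1+\frac{D_i^2}{\Lambda^2}\Big)=O(Kn).$$
The Poisson queries thus number $O(Kn)$ with high probability. In each of Steps 1 and 2, the sum of $d_i+1$ over the agents who give a census has mean $O(Kn)$ and terms at most $n$. By Proposition 1 it is $O(Kn)$ with high probability. Lemma 3 then bounds the total cost by $O(LKn)$.

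*Decomposition.* Let $U_{ij}=A_{ij}$ if $(i,j)$ is eligible, and $U_{ij}=0$ otherwise. Every edge is of exactly one of three kinds:

- it has a saturated endpoint;
- it appears in $U$, in one orientation;
- it joins two inactive, unsaturated agents.

Let $A_0$ be the adjacency matrix of the edges of the third kind. Its degrees are below $3\tau$, so $\|A_0\|\le3\eta\Lambda$.

If $U_{ij}=1$, then (7) and the ordering give
$$d_j\le\tfrac43D_j\le\tfrac43D_i\le\tfrac53d_i. \tag{10}$$
Let $V_{ij}=\sqrt{\Lambda/d_i}$ when $U_{ij}=1$, and $V_{ij}=0$ otherwise. Every row of $V$ has squared norm at most $\Lambda$. By (10), its nonzero entries satisfy
$$V_{ij}\le\frac12+\frac\Lambda{2d_i}\le1+\frac\Lambda{\sqrt{d_id_j}}.$$
So $V$ is nonnegative and entrywise at most $A$ plus $\Lambda$ times the normalized adjacency matrix, which has norm 1. Hence $\|V\|\le2\Lambda$.

Since $\mathbb EY'_{ij}=p_ig_i/d_i$ and $\tilde d_i-d_i=r_i+\zeta_i$, we have $\hat A-A=F+F^\top-A_0$, where $F=F_1+F_2+F_3$ and
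$$
(F_1)_{ij}=\frac{r_i}{\sqrt{\Lambda d_i}}V_{ij},\qquad
(F_2)_{ij}=\frac{\zeta_i}{\sqrt{\Lambda d_i}}V_{ij},\qquad
(F_3)_{ij}=\frac{\tilde d_i}{p_ig_i}\big(Y'_{ij}-\mathbb EY'_{ij}\big)
$$
when $U_{ij}=1$. All other entries of these matrices are zero. Lemma 4 gives $\|F_1\|=O(\eta\Lambda)$ and $\|F_2\|=O(\sqrt\eta\,\Lambda)$.

*The term $F_3$.* Condition on Steps 1 and 2. By Lemma 4, $|\tilde d_i|/g_i=O(1)$ for active $i$. So the coefficient and the variance of $(F_3)_{ij}$ are both $O(1/p_i)$. By (9) and (10), Lemma 7 applies. It gives $\|F_3\|=O(\sqrt\eta\,\Lambda)$ and $\|T^\top F_3T\|=O(\eta\Lambda)$.

*The term $T^\top F_2T$.* Condition on the pilot only. Let $w_j$ be the $j$th row of $VT$, written as a column. Then $\|w_j\|^2\le2\Lambda$ and $\|\sum_jw_jw_j^\top\|\le8\Lambda^2$. With $j$ ranging over active, unsaturated agents,
$$T^\top F_2T=\sum_j\sum_{i\sim j}(Y_{ij}-\mathbb EY_{ij})\,\frac{t_jw_j^\top}{p_i\sqrt{\Lambda d_j}}.$$
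Each coefficient matrix has norm $O(\Lambda/K)$, because $d_j\ge1$. For each $j$,
$$\sum_{i\sim j}\frac{\operatorname{Var}Y_{ij}}{p_i^2\Lambda d_j}=O(1/K).$$
Unsaturated agents have $d_j/\Lambda^2=O(1/K)$, so
$$
\Big\|\sum_j\|w_j\|^2t_jt_j^\top\Big\|\le4\Lambda,\qquad
\Big\|\sum_j\|t_j\|^2w_jw_j^\top\Big\|\le O\Big(\frac{\Lambda^2}K\Big)+\sum_ju_j^2\|w_j\|^2 .
$$
Both quantities are $O(\Lambda^2/K)$. Proposition 1 therefore applies with $\sigma,J=O(\Lambda/K)$, and gives $\|T^\top F_2T\|=O(\eta\Lambda)$.

Adding the bounds for $A_0,F_1,F_2,F_3$, and using $\|T\|^2\le2$, proves both conditions of Definition 1. ∎

**Proof of Lemma 6.** If $\Lambda\le K$, the cost is at most $n^2\le Kn^2/\Lambda$. Otherwise the expected number of pilot censuses is $Kn/\Lambda\ge K$, so with high probability the pilot costs $O(Kn^2/\Lambda)$. By (1) and (7), $\sum_iD_i=O(n\Lambda)$. Hence $\sum_{i<j}p_{ij}=O(Kn^2/\Lambda)$, and with high probability the number of sampled pairs is of this order. Finally, $\hat A-A=Z+Z^\top$, where $Z$ is its upper triangular part. Only edges with $p_{ij}<1$ contribute to $Z$, and by (7) they satisfy the hypotheses of Lemma 7. ∎

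**Proof of Theorem 2.** Run Lemma 5, or Lemma 6, at scales $\Lambda=n,n/2,n/4,\dots$, with a constant accuracy small enough that $\|\hat A-A\|\le\Lambda/8$. Stop at the first scale with $\|\hat A\|\ge3\Lambda/8$.

If we do not stop, then $\lambda<\Lambda/2$, so the next scale is still at least $\lambda$. When we stop, $\lambda\ge\Lambda/4$. As $\lambda\ge1$, there are $O(\log n)$ rounds. They cost $O(n\ell^2\log n)$ random neighbor queries, or, by a geometric sum, $O(n^2\ell/\lambda)$ edge queries. One more run at the final scale, with accuracy a small constant times $\eta$, gives an $\eta$-sketch. ∎

**Proof of Theorem 1.** Find the scale once, as above. Let $c'$ be a small constant. Start with $\eta=c'\epsilon$ if $\beta>0$, and with $\eta=c'\epsilon^2$ if $\beta<0$. Build an $\eta$-sketch, let $\hat\lambda$ be its largest eigenvalue, and stop if
$$\eta\le c'\epsilon\,(1-|\beta|\hat\lambda).$$
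Otherwise halve $\eta$ and repeat. If at any point $\eta<1/n$, read the whole graph instead and stop. This costs no more than the bound for an $\eta$-sketch, and it limits the number of rounds to $O(\log n)$.

By Lemma 1, $1-|\beta|\hat\lambda=1/\mu\pm O(\eta)$. So the test can pass only if $\eta\le2c'\epsilon/\mu$, and it does pass once $\eta\le c'\epsilon/(2\mu)$. The last value of $\eta$ is thus $\Omega(1/k)$, and the costs of the rounds form a geometric series. Return an optimal intervention for the last matrix. If that matrix is $A$, there is no loss. Otherwise Lemma 2 gives the stated guarantee when $c'$ is small enough. ∎

### A.3 Lower Bounds

All instances below have $b=0$ and $C=1$.

**Proof of Theorem 3(a) and (c).** *The gadget.* Take four sets $P_1,\dots,P_4$ of $s$ vertices each, and make $P_1$ and $P_2$ cliques. For each $(i,i')\in[s]^2$ there is a bit.

- If the bit is 1, join $P_1(i)$ to $P_2(i')$, and $P_3(i)$ to $P_4(i')$.
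- If the bit is 0, join $P_1(i)$ to $P_4(i')$, and $P_3(i)$ to $P_2(i')$.

The degrees are $2s-1$ and $s$, whatever the bits. In each adjacency list, put clique neighbors first and order the others by index. Every query of the strong model can then be answered by reading at most one bit.

Let the bits be independent with mean $p\in[1/2,1]$. Add loops on $P_1\cup P_2$ for the moment, which moves eigenvalues by at most 1. The expected adjacency matrix is then constant on each pair of classes. On vectors with class values $(x,x,y,y)$ and $(x,-x,y,-y)$, it acts respectively as
$$s\begin{pmatrix}1+p&1-p\\1-p&p\end{pmatrix}\qquad\text{and}\qquad s\begin{pmatrix}1-p&p-1\\p-1&-p\end{pmatrix}.$$
Its top eigenvalue is $s\phi(p)$, where
$$\phi(p)=p+\tfrac12+\sqrt{\tfrac14+(1-p)^2}\in[1.7,2],\qquad\tfrac14\le\phi'(p)\le1 .$$
All its other eigenvalues are at most $s$.

Let $v$ be its unit top eigenvector, whose entries are at most $s^{-1/2}$. Let $Z$ be the centered adjacency matrix. Then $v^\top Zv$ has variance $O(1)$, and $\|Z\|=O(\sqrt s)$ with probability $0.999$ by Proposition 3. For a unit vector whose component orthogonal to $v$ is $w$, the Rayleigh quotient is at most
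$$s\phi(p)-\tfrac s2\|w\|^2+|v^\top Zv|+3\|Z\|\|w\|\ \le\ s\phi(p)+|v^\top Zv|+\frac{9\|Z\|^2}{2s}.$$
The Rayleigh quotient of $v$ is at least $s\phi(p)-|v^\top Zv|$. So there is a constant $c_1$ such that, with probability at least $0.99$, the spectral radius of the loopless gadget is within $c_1$ of $s\phi(p)$. Call such a gadget *typical*.

*The instances.* A *block* is the bipartite double cover of a gadget. It has $8s$ vertices, the same spectral radius, and a spectrum symmetric about zero. Queries to it still read at most one bit each.

Put $H=8c_1+4$ and $\lambda_0=s\phi(1/2)+c_1$. An *ordinary* block has $p=1/2$, and a *special* block has $p=1/2+H/s$. Each is conditioned on being typical. Ordinary blocks have spectral radius at most $\lambda_0$, and special blocks have spectral radius in $[\lambda_0+1,\lambda_0+H]$.

For (a), take
$$s=\Big\lfloor\min\Big\{\frac\mu{25\epsilon},\frac n{800}\Big\}\Big\rfloor,\qquad|\beta|=\frac{1-1/\mu}{\lambda_0+H}.$$
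Choose $\epsilon_0\le1/(4H)$ and $n_0$ so that $s\ge2H$. Then $\lambda_0+H\le3s$, so $|\beta|\ge1/(6s)$. The graph consists of $m=\lfloor n/(8s)\rfloor\ge100$ independent blocks, together with isolated vertices. Under $\mathcal D_0$ all blocks are ordinary. Under $\mathcal D_j$, block $j$ is special and the others are ordinary. Every such instance has multiplier at most $\mu$.

Let $S_j$ be the event that the output has squared norm greater than $1/2$ on block $j$. Under $\mathcal D_j$, if $S_j$ fails, then for either sign of $\beta$ the competitive ratio is at most
$$
\frac12+\frac12\Big(\frac{1-|\beta|(\lambda_0+1)}{1-|\beta|\lambda_0}\Big)^2
\le1-\frac{|\beta|}{2(1/\mu+|\beta|H)}
\le1-\frac1{12s/\mu+2H}<1-\epsilon .
$$
So a correct algorithm has $\Pr_{\mathcal D_j}(S_j)\ge2/3$ for every $j$.

For (c), take $s=\lfloor\min\{1/(5\epsilon),n/800\}\rfloor$ instead, again with $s\ge2H$. If $S_j$ fails under $\mathcal D_j$, the Rayleigh quotient is at most $\lambda-1/2$. This is less than $(1-\epsilon)\lambda$, since $\lambda\le2s$. The same conclusion follows.

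*Counting queries.* Suppose the algorithm makes at most $Q$ queries, and let $Q_j$ be the number of bits it reads in block $j$. The events $S_j$ are disjoint, so some $j$ has
$$\frac{\mathbb E_{\mathcal D_0}Q_j}{Q}+\Pr\nolimits_{\mathcal D_0}(S_j)\le\frac2m .$$
Put $q=200Q/m$, and consider the event that $Q_j\le q$ and $S_j$ fails. Its probability is at least $0.97$ under $\mathcal D_0$, and at most $1/3$ under $\mathcal D_j$.

By simulating the other blocks, we can decide this event while reading at most $q$ bits of block $j$. Removing the conditioning on block $j$ changes each probability by at most $0.01$. Thus $q$ independent bits distinguish mean $1/2$ from mean $1/2+H/s$ with advantage at least $0.6$. By Pinsker's inequality, $q=\Omega(s^2)$. Therefore $Q=\Omega(ms^2)=\Omega(ns)$. ∎

The two remaining proofs use the following observations.

*Rounding.* Let $G$ be symmetric, with top eigenvalue $\alpha\in[1+\gamma,4]$, unit top eigenvector $v$, and all other eigenvalues at most 1. Suppose $\|(I-\beta A)^{-2}-G\|\le\kappa$. If $y$ has competitive ratio at least $1-\epsilon$, then
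$$\alpha-O(\epsilon+\kappa)\le y^\top Gy\le1+(\alpha-1)\langle y,v\rangle^2 .$$
Consequently,
$$\min_\pm\|y\pm v\|^2\le2\big(1-\langle y,v\rangle^2\big)=O\big((\epsilon+\kappa)/\gamma\big). \tag{11}$$

*Guessing.* Suppose a bit is uniform, and the two conditional laws of the data are at total variation distance $t$. Then every guess of the bit is wrong with probability at least $(1-t)/2$. So if a family of uniform bits is guessed with expected error fraction at most $0.36$, the corresponding distances average at least $0.28$.

**Proof of Theorem 3(b).** Let $s=2\lfloor n/4\rfloor$. For a large constant $H$, let $h=H\max\{\epsilon,s^{-1/2}\}$, and choose $\epsilon_0,n_0$ so that $h\le1/2$. Let $z\in\{\pm1\}^s$ have its first $s/2$ coordinates equal to 1, and its other, *free*, coordinates uniform. Let $S$ be symmetric with zero diagonal, and with independent signs of mean $-hz_iz_j$ above the diagonal.

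The graph has vertices $(i,t)\in[s]\times\{\pm1\}$, and $(i,t)$ is adjacent to $(j,tS_{ij})$ for each $j\ne i$. Remaining vertices are isolated. With adjacency lists ordered by $j$, each query reads at most one entry of $S$. Take $\beta=-1/(2s)$. Since $\lambda=s-1$, the multiplier is at most 2.

The adjacency matrix acts as $\mathbf 1\mathbf 1^\top-I$ on vectors that are even in $t$, and as $S$ on vectors that are odd in $t$. Let $B_0$ act as $-\mathbf 1\mathbf 1^\top/(2s)$ on the first space and as $hzz^\top/(2s)$ on the second. By Proposition 3, with probability at least $0.99$,
$$\|\beta A-B_0\|=O(s^{-1/2})=O(h/H).$$
Both matrices have norm at most $1/2$. So (11) applies with
$$G=(I-B_0)^{-2},\qquad\gamma=h,\qquad\kappa=O(h/H),\qquad v(i,t)=tz_i/\sqrt{2s}.$$

A successful output thus satisfies $\min_\pm\|y\pm v\|^2=O(1/H)$. For large $H$, the signs of $y(i,1)$ agree with $z$, or with $-z$, in all but $s/200$ places. A majority vote over the first $s/2$ coordinates fixes the global sign. This guesses the free coordinates with expected error fraction at most $1/3+0.02<0.36$.

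Let $Q_i$ be the number of entries read in row $i$ of $S$, so that $\sum_iQ_i\le2Q$. Fix all of $z$ except a free coordinate $z_i$. Changing $z_i$ affects only the entries of row $i$, each by Kullback–Leibler divergence $O(h^2)$. Apply the chain rule and Pinsker's inequality, and average over the other coordinates. The total variation distance for $z_i$ is then $O(h\sqrt{\mathbb EQ_i})$. Its average over free $i$ is $O(h\sqrt{Q/s})$, and this must be at least $0.28$. Hence
$$Q=\Omega(s/h^2)=\Omega\big(\min\{n/\epsilon^2,n^2\}\big).\qquad∎$$

**Proof of Theorem 4.** Let $n$ be large, let $m=n-1$, and let $t=2\lfloor c\sqrt m\rfloor$ for a small constant $c$. Choose a *hub* uniformly from $[n]$, and put a fixed $t$-regular graph on the other agents. Join the hub to agent $j$ when $z_j=1$, where $z\in\{0,1\}^m$ is uniform. Take $\beta=1/(4\sqrt m)$. Since $\lambda\le\sqrt m+t\le2\sqrt m$, the multiplier is at most 2.

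With probability at least $0.99$, the hub has degree at least $m/3$. Let $A_z$ be the adjacency matrix of the star at the hub. Then (11) applies with $G=(I-\beta A_z)^{-2}$, $\gamma=1/4$ and $\kappa=O(c)$. The top eigenvector has $v_j\ge1/\sqrt{2m}$ if $z_j=1$, and $v_j=0$ if $z_j=0$.

Guess $z_j=1$ exactly when $|y_j|\ge1/(3\sqrt m)$. Each error contributes at least $1/(9m)$ to the left side of (11). If $c$ and $\epsilon_1$ are small, a successful output therefore yields at most $m/100$ errors. The expected error fraction is below $0.36$.

Now fix the algorithm's random choices and the hub. Let $q_j$ be the number of queries to $j$, so that $\sum_jq_j\le Q$. Changing $z_j$ changes the law of an answer from $j$ by $1/(t+1)$ in total variation. It changes the law of an answer from the hub by $1/(1+\sum_{i\ne j}z_i)$, whose expectation is at most $2/m$. No other answer is affected.

The queries were chosen independently of the hub, so the hub receives at most $Q/n$ of them in expectation. The average total variation distance is thus at most
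$$\frac Q{mt}+\frac{2Q}{mn}.$$
This must be at least $0.28$, so $Q=\Omega(mt)=\Omega(n^{3/2})$. ∎

## Appendix B. Imported Results

**Proposition 1 (Matrix Bernstein; Theorem 1.6 in [22]).** *Let $N_a$ be finitely many independent Bernoulli or Poisson variables. Let $M_a$ be fixed matrices of a common size, with at most $n+1$ rows and columns. Suppose that $\|M_a\|\le J$ for all $a$, and that*
$$\Big\|\sum_a\operatorname{Var}(N_a)M_aM_a^\top\Big\|\le\sigma^2,\qquad\Big\|\sum_a\operatorname{Var}(N_a)M_a^\top M_a\Big\|\le\sigma^2 .$$
*Then with high probability $\big\|\sum_a(N_a-\mathbb EN_a)M_a\big\|=O(\sigma\sqrt\ell+J\ell)$.*

The cited theorem covers bounded summands. The Poisson case follows by writing a Poisson variable as a limit in distribution of sums of independent Bernoulli variables with the same mean and smaller variance. We also use the scalar case.

**Proposition 2 (Trust region optimality; see [17]).** *Let $G$ be symmetric. If $y$ maximizes $y^\top Gy+2f^\top y$ subject to $\|y\|^2\le C$, then $Gy+f=\theta y$ for some $\theta\ge\lambda_{\max}(G)$.*

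**Proposition 3 (Theorem 4.4.5 and Corollary 4.4.8 in [23]).** *An $s\times s$ matrix with independent centered entries of magnitude at most 2 has norm $O(\sqrt s)$ with probability at least $0.999$. The same holds for a symmetric matrix whose entries on and above the diagonal have these properties.*
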